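# Transition Matching Beyond Gaussian Targets: A Sharp Threshold and a Sign Flip That Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Saha, Sung and Park proved that, for an isotropic Gaussian target, Transition Matching (TM) with $N$ outer and $S$ inner steps has smaller KL divergence than Flow Matching (FM) with $N$ steps. Their rates are $O(N^{-2}S^{-2})$ and $O(N^{-2})$. We compare the two samplers on an infinite-dimensional class of targets that contains every finite mixture of isotropic Gaussians, with no separation assumption. The errors are asymptotically $A_{\rm TM}/S^2$ and $A_{\rm FM}/N^2$, with explicit constants, and $A_{\rm TM}>0$ for generic targets. The winner therefore changes at a sharp value of $S/N$. For generic targets and fixed $S\ge2$, TM does not even converge as $N\to\infty$. The cause is a bias in the mean of the inner sampler, which one random sign per step removes without extra network calls. The corrected sampler has the same law as TM on Gaussian targets. Throughout the class it attains $O(N^{-2}S^{-2})$ for $S\le N$, and on a neighborhood of each isotropic Gaussian it beats FM for all $N,S\ge2$. We also find the exact limiting error ratio of TM to FM on well-separated mixtures.

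## 1 INTRODUCTION

Flow Matching (Lipman et al., 2023; Liu et al., 2023) generates data by integrating a learned velocity field, at the price of one call to a large network per step. Transition Matching (Shaul et al., 2025) replaces the mean velocity by a random one. It draws this velocity by running a short inner flow with a small network, called the head.

Kim et al. (2025) explained the advantage of TM for the target $\mathcal N(\mu,\sigma^2I_d)$. An FM step loses variance, and a TM step returns part of it. Their main theorem says that TM has strictly smaller KL divergence for all $N,S>1$. For mixtures, their comparison assumes that the iterates have reached a neighborhood of a mode, and it carries an additive slack. This leaves open how the two output laws compare for non-Gaussian targets.

A second effect decides this question. Euler's method reproduces the mean of a Gaussian exactly, but not the mean of a general law. The inner sampler therefore adds a drift of order $1/S$, which further outer steps do not reduce. Our results are as follows.

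- **A sharp threshold.** We compute the leading terms of both KL errors for smooth log-Lipschitz tilts of a Gaussian (§3; Thm. 1). For generic targets and large $N$, TM wins above a line $S=\lambda N$ with $\lambda>0$, and loses below it (Thm. 2, Cor. 1).
- **A correction that extends the Gaussian theorem.** Randomly reflecting the sampled velocity about the true mean restores both the advantage and the rate (§3; Thm. 3). The theorem of Kim et al. is the Gaussian case of this result.
- **Mixtures.** For every fixed $N,S\ge2$, uncorrected TM beats FM on sufficiently separated mixtures with a common variance, provided the overall mean is not a component mean. We give the exact limiting ratio and assume nothing about the trajectories (§4; Thm. 4).

As in Kim et al., all velocity fields are exact and all solvers are uniform Euler schemes.

## 2 OVERVIEW OF MODELING FRAMEWORKS

Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim p_1$ be independent. Put $X_t=(1-t)X_0+tX_1\sim p_t$ and $V=X_1-X_0$. We write $\gamma_v$ for the density of $\mathcal N(0,vI_d)$, and $G,Z,Z_n$ for independent standard Gaussian vectors. Let $h=1/N$ and $t_n=nh$. Each sampler has the form
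$$
\widetilde X_0=X_0,\qquad \widetilde X_{n+1}=\widetilde X_n+h\,U_n(\widetilde X_n).\tag{1}
$$
Its error is $\mathrm{KL}(\mathrm{Law}(\widetilde X_N)\,\|\,p_1)$.

### 2.1 Flow Matching (FM)

FM uses $U_n=u_{t_n}$, where $u_t(x)=\mathbb E[V\mid X_t=x]$. We denote its error by $\mathrm{KL}^{\rm FM}(N)$. The exact flow $\Phi_{t\to t'}$ of $u$ carries $p_t$ to $p_{t'}$.

### 2.2 Transition Matching (TM)

Let $V_t^S(x,Z)$ be the output of $S$-step FM, started at $Z$, for the target $\mathrm{Law}(V\mid X_t=x)$. TM uses $U_n=V^S_{t_n}(\cdot,Z_n)$ and has error $\mathrm{KL}^{\rm TM}(N,S)$. We let $S=\infty$ denote the exact inner flow. In that case one outer step carries $p_{t_n}$ exactly to $p_{t_{n+1}}$. Define
$$
\bar u^S_t(x)=\mathbb E\,V^S_t(x,Z),\qquad \Sigma^S_t(x)=\mathbb E\big(V_t^S(x,Z)-u_t(x)\big)^{\otimes2},\qquad \Sigma_t=\Sigma_t^\infty .
$$

### 2.3 Reflected Transition Matching (RTM)

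Let $\xi_n$ be independent uniform signs. We define RTM by
$$
U_n(x)=u_{t_n}(x)+\xi_n\big(V^S_{t_n}(x,Z_n)-u_{t_n}(x)\big),
$$
and denote its error by $\mathrm{KL}^{\rm RTM}(N,S)$. The first head call returns $u_{t_n}(x)-Z_n$, so RTM needs no additional evaluation. For a Gaussian target, $V^S_t-u_t$ is a centered Gaussian, so RTM and TM have the same law. For $S=1$, all three samplers coincide.

## 3 TILTED GAUSSIAN TARGET

Let $\mathcal P_\sigma$ be the set of densities
$$
p_1\propto e^{H}\gamma_{\sigma^2},\qquad H\in C^\infty(\mathbb R^d),\qquad \|\nabla^jH\|_\infty<\infty\ \text{ for all }j\ge1 .
$$
We give it the topology of the seminorms $\|\nabla^jH\|_\infty$, $j\geq1$, and put $\mathcal P=\bigcup_{\sigma>0}\mathcal P_\sigma$. The tilt $H$ need not be small or concave. Affine $H$ gives the Gaussians $\mathcal N(\mu,\sigma^2I_d)$.

For $p_1\in\mathcal P$, the limit $b_t=\lim_{S\to\infty}S(\bar u_t^S-u_t)$ exists (Lemma 1). Write $Y_t=\Phi_{0\to t}(X_0)$ and $\nabla^2\!\cdot M=\sum_{i,j}\partial_i\partial_jM_{ij}$, and set
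$$
A_{\rm FM}=\frac18\,\mathbb E\Big(\int_0^1\frac{\nabla^2\!\cdot(\Sigma_tp_t)}{p_t}(Y_t)\,dt\Big)^2,\qquad
A_{\rm TM}=\frac12\,\mathbb E\Big(\int_0^1\frac{\nabla\!\cdot(b_tp_t)}{p_t}(Y_t)\,dt\Big)^2 .
$$

**Theorem 1.** *Let $p_1\in\mathcal P$. Then $0<A_{\rm FM}<\infty$ and $A_{\rm TM}<\infty$. There are constants $C,N_0$, depending on $p_1$, such that the following hold.*

*(a) For all $N\ge N_0$ and $S\ge1$,*
$$
\big|N^2\,\mathrm{KL}^{\rm FM}(N)-A_{\rm FM}\big|\le\frac CN,\qquad
\big|S^2\,\mathrm{KL}^{\rm TM}(N,S)-A_{\rm TM}\big|\le\frac CN+\frac CS .
$$

*(b) For all $N\ge1$ and $S\ge CN$, we have $\mathrm{KL}^{\rm TM}(N,S)<\mathrm{KL}^{\rm FM}(N)$.*

The proof is in §A.3. An FM step has the correct mean but omits the covariance $h^2\Sigma_t$. A TM step recovers most of this covariance, but shifts the mean by about $hb_t/S$. Over $N$ steps, these defects perturb the density by amounts of order $1/N$ and $1/S$.

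**Genericity of the Bias.** For a Gaussian, $b_t=0$, so $A_{\rm TM}=0$. Call a target *biased* if $A_{\rm TM}>0$ and
$$
\liminf_{N\to\infty}\mathrm{KL}^{\rm TM}(N,S)>0\qquad\text{for every integer }S\ge2 .
$$

**Theorem 2.** *For every $d$ and $\sigma$, the biased targets contain a dense $G_\delta$ subset of $\mathcal P_\sigma$.*

**Corollary 1.** *Let $p_1\in\mathcal P$, $\lambda=\sqrt{A_{\rm TM}/A_{\rm FM}}$ and $\varepsilon>0$. For all sufficiently large $N$,*
$$
S\ge(\lambda+\varepsilon)N\quad\Longrightarrow\quad \mathrm{KL}^{\rm TM}(N,S)<\mathrm{KL}^{\rm FM}(N).
$$
*If $p_1$ is biased, then $\lambda>0$. In that case, for all sufficiently large $N$, we have $\mathrm{KL}^{\rm TM}(N,S)=\Theta(S^{-2})$ uniformly in $N$ and $S\ge2$, and*
$$
2\le S\le(\lambda-\varepsilon)N\quad\Longrightarrow\quad \mathrm{KL}^{\rm TM}(N,S)>\mathrm{KL}^{\rm FM}(N).
$$

Both statements are proved in §A.4. In particular, arbitrarily small perturbations of a Gaussian destroy both the inequality of Kim et al. and their rate.

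**Removing the Bias.** The reflected sampler recovers both.

**Theorem 3.**

*(a) For every $p_1\in\mathcal P$ there are $C,N_0,S_0$ such that, for $N\ge N_0$ and $S\ge1$,*
$$
\mathrm{KL}^{\rm RTM}(N,S)\le C\Big(\frac1{N^2S^2}+\frac1{N^4}\Big).
$$
*Moreover, $\mathrm{KL}^{\rm RTM}(N,S)<\mathrm{KL}^{\rm FM}(N)$ whenever $N\ge N_0$ and $S\ge S_0$.*

*(b) Every $\mathcal N(\mu,\sigma^2I_d)$ has a neighborhood in $\mathcal P_\sigma$ on which*
$$
\mathrm{KL}^{\rm RTM}(N,S)<\mathrm{KL}^{\rm FM}(N)\qquad\text{for all }N\ge2,\ S\ge2 .
$$

The proof is in §A.5. The random sign makes the mean exact and keeps the second moment $\Sigma_t^S=\Sigma_t+O(1/S)$.

This also gives a comparison at equal cost. Suppose that $S$ head calls cost at most one backbone call. Then RTM costs no more than FM with $2N$ steps. It is more accurate than that sampler once $N$ and $S$ exceed constants depending on the target.

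## 4 MIXTURE OF GAUSSIANS TARGET

The results of §3 apply to mixtures, whether or not the components overlap.

**Proposition 1.** *Every mixture $\sum_{i=1}^K\pi_i\mathcal N(\mu_i,\sigma_i^2I_d)$ with $\sigma_i>0$ lies in $\mathcal P$. If $K\ge2$, the means are distinct and the variances are equal, then the mixture is biased for Lebesgue-almost every weight vector $\pi$.*

The proof is in §A.4. Thus no amount of separation guarantees that TM wins for all $N$. The conclusion changes if the step counts are fixed first.

**Theorem 4.** *Fix $N,S\ge2$, $\sigma>0$, positive weights $\pi_i$ and distinct $\mu_i$. Put $\bar\mu=\sum_i\pi_i\mu_i$, and assume $\Delta=\min_i|\mu_i-\bar\mu|>0$. For $p_1=\sum_i\pi_i\mathcal N(D\mu_i,\sigma^2I_d)$,*
$$
\lim_{D\to\infty}\frac{\mathrm{KL}^{\rm FM}(N)}{D^2}=\frac{\omega_N^2\Delta^2}{2\sigma^2},\qquad
\lim_{D\to\infty}\frac{\mathrm{KL}^{\rm TM}(N,S)}{\mathrm{KL}^{\rm FM}(N)}=\omega_S^2 .
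$$
*Here $\omega_N=\omega_{N,0}(\sigma)$ is given by (3), and $0<\omega_N<\min\{1,\sigma/(N-1)\}$.*

The condition $\Delta>0$ always holds for two components. The proof, in §A.6, shows that both samplers head only for the components nearest to the overall mean, and stop short of them. TM reduces this shortfall by the factor $\omega_S$. In this limit its gain comes from the location of the samples rather than their variance.

## 5 CONCLUSION

Beyond Gaussian targets, TM trades a covariance error of order $1/N$ for a drift error of order $1/S$. This produces a sharp threshold in $S/N$, which a random reflection removes. Our constants depend on the target and the dimension, and we have not studied learned velocities. We also do not know whether every non-Gaussian member of $\mathcal P$ is biased.

# APPENDIX

## A PROOFS OF MAIN RESULTS

Call a set of targets *bounded* if $\sigma$ stays in a compact subset of $(0,\infty)$ and each $\|\nabla^jH\|_\infty$, $j\ge1$, stays bounded. Convergent sequences in $\mathcal P_\sigma$ are bounded. The estimates in Lemmas 1–4, and hence in Theorem 1(a), are uniform in $N$, $S$ and time, and over bounded sets of targets.

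We write $f=O_e(\delta)$ if $f$ and each of its derivatives are at most $C\delta e^{C|y|}$ in norm. Here $y$ collects the spatial variables, and $C$ may depend on the derivative. The facts about Euler's method that we use are in Lemma 5 (§B).

### A.1 Structure of the Samplers

Put
$$
B_t=(1-t)^2+\sigma^2t^2,\quad k_t=\frac{\dot B_t}{2B_t},\quad \tau_t=\frac{\sigma}{\sqrt{B_t}},\quad \ell_t=t\tau_t^2,\quad \eta_t=(1-t)\tau_t,
$$
$$
a_n=1+hk_{t_n}=\frac{(1-t_n)(1-t_{n+1})+\sigma^2t_nt_{n+1}}{B_{t_n}} .
$$
Direct calculation gives
$$
\ell_t^2B_t+\eta_t^2=\sigma^2,\qquad B_{t_{n+1}}=a_n^2B_{t_n}+h^2\tau_{t_n}^2,\qquad t_{n+1}=a_nt_n+h\frac{1-t_n}{B_{t_n}} .\tag{2}
$$
The middle identity is the variance recursion of Kim et al. Define
$$
\alpha_N(\sigma)=\prod_{n=0}^{N-1}a_n,\qquad \omega_{N,n}(\sigma)=h\frac{1-t_n}{B_{t_n}}\prod_{m=n+1}^{N-1}a_m .\tag{3}
$$
By (2), the $\omega_{N,n}$ are positive and sum to one. We have $\alpha_1=0$. For $N\ge2$, all $a_n$ are positive and $0<\alpha_N<\sigma$. Since $\omega_{N,0}=\alpha_N/(N-1)$, this proves the bounds on $\omega_N$ in Theorem 4. For large $N$, taking logarithms gives
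$$
\prod_{n\le m<n'}a_m=(1+O(h))\sqrt{B_{t_{n'}}/B_{t_n}} .\tag{4}
$$
In particular, $\alpha_N(\sigma)\to\alpha_\infty(\sigma):=\sigma$.

A hat marks the corresponding quantities for the inner loop, where $(\sigma,N,t_n)$ is replaced by $(\tau_t,S,s_j=j/S)$. For $0\le\eta\le\sigma$, let
$$
\Gamma(y,\eta)=\frac{\mathbb E\big[\nabla H(y+\eta G)\,e^{H(y+\eta G)-H(y)}\big]}{\mathbb E\,e^{H(y+\eta G)-H(y)}} .
$$

Translating the target by $\mu$ translates $V$ by $\mu$, and the iterates of each sampler by $t_n\mu$. We use this freely.

**Lemma 1.** *Let $p_1\in\mathcal P_\sigma$. Then $\Gamma$ and all its derivatives are bounded, and*
$$
u_t(x)=k_tx+(1-t)\tau_t^2\,\Gamma(\ell_tx,\eta_t),\qquad \nabla\log p_t(x)=-x/B_t+\ell_t\Gamma(\ell_tx,\eta_t).\tag{5}
$$
*The laws $\rho_{t,x}$ of $V-k_tx$ given $X_t=x$ form a bounded subset of $\mathcal P$. For $1\le S\le\infty$,*
$$
V^S_t(x,z)=k_tx+\alpha_S(\tau_t)z+R^S_t(x,z),
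$$
*where $R_t^S$ and all its $x$-derivatives are bounded. Finally, including derivatives in $t$, we have $V^S=O_e(1)$, $b=O_e(1)$, and*
$$
V^S-V^\infty=O_e(S^{-1}),\qquad \bar u^S=u+b/S+O_e(S^{-2}),\qquad \Sigma^S=\Sigma+O_e(S^{-1}).\tag{6}
$$

*Proof.* We have $|H(y+\eta G)-H(y)|\le C|G|$. Hence the denominator of $\Gamma$ is bounded below, and every derivative of either integrand is at most $Ce^{C|G|}$. This proves the first claim.

When $H=0$, Gaussian conditioning gives $\rho_{t,x}=\gamma_{\tau_t^2}$. A general $H$ multiplies the joint law of $(X_t,V)$ by a constant times $e^{H(X_1)}$. Since $X_1=\ell_tX_t+(1-t)(V-k_tX_t)$,
$$
\rho_{t,x}(w)\propto e^{H(\ell_tx+(1-t)w)}\gamma_{\tau_t^2}(w),\qquad p_t(x)\propto\gamma_{B_t}(x)\,\mathbb Ee^{H(\ell_tx+\eta_tG)} .
$$
So the family $\rho_{t,x}$ is bounded. Formula (5) follows by Gaussian integration by parts and differentiation.

By translation, $V_t^S-k_tx$ is the FM output for $\rho_{t,x}$. Applying (5) to this target gives the inner field
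$$
\hat k_sw+(1-t)(1-s)\hat\tau_s^2\,\Gamma\big(\ell_tx+(1-t)\hat\ell_sw,\ (1-t)\hat\eta_s\big).\tag{7}
$$
If $W_j$ are its Euler iterates from $z$, unrolling the recursion gives
$$
R^S_t(x,z)=(1-t)\tau_t^2\sum_{j<S}\omega_{S,j}(\tau_t)\,\Gamma\big(\ell_tx+(1-t)\hat\ell_{s_j}W_j,\ (1-t)\hat\eta_{s_j}\big).\tag{8}
$$
This is bounded, and variation of constants gives the same conclusion for $S=\infty$. Now apply Lemma 5 to (7), with state $(x,w)$, zero velocity in $x$, and parameter $t$. It gives the derivative bounds and an expansion $V^S=V^\infty+e/S+O_e(S^{-2})$. Taking expectations in $Z$ proves (6), with $b_t(x)=\mathbb E\,e_t(x,Z)$. ∎

### A.2 Propagation of Density Errors

Write $f=O_t(\delta)$ if, for every $\kappa>1$ and $m\ge0$, there are $C,N_0$ such that
$$
|\nabla^mf|\le C\delta\,\gamma_{\kappa B_t}\qquad\text{whenever }N\ge N_0 .
$$
Because $\kappa$ is arbitrary, this property is preserved by differentiation, by multiplication by an $O_e(1)$ function, and by changing $t$ by at most $h$. By (5), $p_t=O_t(1)$. We write $Q_\#f$ for the density of the image of the signed measure $f\,dx$ under a map $Q$.

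Call a random field *admissible at time $t$* if
$$
U(x)=k_tx+\chi Z+R(x),
$$
where $\chi$ is a bounded scalar independent of $Z$, and the random function $R$ and all its derivatives have deterministic bounds. By Lemma 1, the fields $U_n$ of all three samplers are admissible. So are convex combinations of $V^S_t(\cdot,Z)$ and $V^\infty_t(\cdot,Z)$. For any of the three samplers, put
$$
T_nf=\mathbb E(\mathrm{id}+hU_n)_\#f .
$$

**Lemma 2 (Stability).** *Let $f=O_t(\delta)$.*

*(i) If $t=t_n$, then $T_{N-1}\cdots T_nf=O_1(\delta)$.*

*(ii) For $t'\ge t$, we have $(\Phi_{t\to t'})_\#f=O_{t'}(\delta)$.*

*(iii) Let $U$ be admissible at time $t$. Let $\psi$ be a random function with $|\nabla^m\psi(x)|\le C_m\delta'e^{C_m(|x|+|Z|)}$ for all $m\ge0$. Then, for each fixed $J\ge1$,*
$$
\mathbb E(\mathrm{id}+hU)_\#(\psi f)=\sum_{j<J}\frac{(-h)^j}{j!}\nabla^j\!\cdot\big(\mathbb E[\psi U^{\otimes j}]f\big)+O_t(\delta\delta'h^J).\tag{9}
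$$

*Proof.* (i) Condition on the noise. For large $N$, each map $\mathrm{id}+hU_m$ is a diffeomorphism whose Jacobian is within $Ch$ of $I$. Their composition $Q$ satisfies $\|(\nabla Q)^{-1}\|\le(1-Ch)^{-N}\le C'$. The Gronwall induction in Lemma 5 bounds all derivatives of $Q$ of positive order. Hence those of $Q^{-1}$ are bounded too, uniformly in the noise.

Unrolling (1) gives $Q(x)=\Lambda x+\zeta+O(1)$, where $\Lambda=(1+O(h))\sigma/\sqrt{B_t}$ by (4). Given the scalars $\chi$, the vector $\zeta$ is a centered isotropic Gaussian with variance $O(Nh^2)=O(h)$. Thus $Q^{-1}(y)=(y-\zeta)/\Lambda+O(1)$. For large $N$, the change of variables formula yields
$$
|\nabla^mQ_\#f(y)|\le C\delta\,\gamma_{\kappa B_t}(Q^{-1}y)\le C'\delta\,\gamma_{\kappa^2\sigma^2}(y-\zeta).
$$
The expectation of the right side is at most $C''\delta\gamma_{\kappa^3\sigma^2}(y)$. Since $\kappa>1$ is arbitrary, (i) follows.

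(ii) The same argument applies with $\zeta=0$, because $\Phi_{t\to t'}(x)=\sqrt{B_{t'}/B_t}\,x+O(1)$.

(iii) Apply Taylor's formula to $r\mapsto\varphi(x+rU(x))$ for a test function $\varphi$. The remainder in (9) is
$$
(-1)^J\int_0^h\frac{(h-r)^{J-1}}{(J-1)!}\,\nabla^J\!\cdot\mathbb E(\mathrm{id}+rU)_\#\big(\psi U^{\otimes J}f\big)\,dr .
$$
As in (i), each derivative of the random density here is at most $C\delta\delta'e^{C|Z|}\gamma_{\kappa B_t}(y-r\chi Z)$. Since $e^{C|z|}\gamma_1(z)\le C'\gamma_2(z)$, its expectation is $O_t(\delta\delta')$. ∎

For a family of functions $g_t$, define
$$
\mathcal R[g]=\int_0^1(\Phi_{t\to1})_\#g_t\,dt .
$$
The flow also carries $p_t$ to $p_1$, so
$$
\frac{\mathcal R[g]}{p_1}(Y_1)=\int_0^1\frac{g_t}{p_t}(Y_t)\,dt .\tag{10}
$$

**Lemma 3 (Accumulation).** *Let $0\le\varepsilon\le1$. Suppose that $\mathbb EU_n-u_{t_n}=O_e(\varepsilon)$ and*
$$
T_np_{t_n}-p_{t_{n+1}}=h\delta\big(g_{t_n}+O_{t_n}(h+\varepsilon)\big),
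$$
*where $g_t$ and $\partial_tg_t$ are $O_t(1)$. Then the output density is*
$$
q=p_1+\delta\,\mathcal R[g]+O_1\big(\delta(h+\varepsilon)\big).
$$

*Proof.* Let $f=O_{t_n}(1)$ and $f_t=(\Phi_{t_n\to t})_\#f$. We have $\partial_tf_t=-\nabla\cdot(u_tf_t)$, so Lemma 2(ii) gives $\partial_t^2f_t=O_t(1)$. Comparing Taylor's formula in $t$ with (9) for $J=2$ yields
$$
T_mf_{t_m}-f_{t_{m+1}}=O_{t_{m+1}}\big(h(h+\varepsilon)\big).
$$
Telescoping and Lemma 2(i) now give
$$
T_{N-1}\cdots T_nf=(\Phi_{t_n\to1})_\#f+O_1(h+\varepsilon).\tag{11}
$$
Next,
$$
q-p_1=\sum_{n<N}T_{N-1}\cdots T_{n+1}\big(T_np_{t_n}-p_{t_{n+1}}\big).
$$
Insert the hypothesis, replace $g_{t_n}$ by $g_{t_{n+1}}$ at a cost $O_{t_{n+1}}(h)$, and use (11) and Lemma 2(i). Up to the stated error, we obtain $\delta$ times a Riemann sum for $\mathcal R[g]$. The Riemann sum has error $O_1(h)$, because the time derivative of its integrand is
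$$
(\Phi_{t\to1})_\#\big(\partial_tg_t+\nabla\cdot(u_tg_t)\big)=O_1(1).\qquad∎
$$

**Lemma 4 (From densities to KL).** *Let $q=p_1+\delta F+O_1(\delta\delta')$ be a probability density, with $F=O_1(1)$ and $0\le\delta,\delta'\le2$. For large $N$,*
$$
\mathrm{KL}(q\|p_1)=\frac{\delta^2}2\int\frac{F^2}{p_1}+O\big(\delta^2(\delta+\delta')\big).
$$

*Proof.* For $r\ge-1$,
$$
\big|(1+r)\log(1+r)-r-r^2/2\big|\le|r|^3/2 .
$$
Apply this to $r=q/p_1-1$, noting that $\int rp_1=0$. Take $\kappa=5/4$. Since $p_1\ge ce^{-C|x|}\gamma_{\sigma^2}$, the integrals $\int\gamma_{\kappa\sigma^2}^{\,j}/p_1^{\,j-1}$ are bounded for $j=2,3$. The claim follows. ∎

### A.3 Proof of Theorem 1: Leading Terms of the Errors

**FM and RTM.** For RTM we have $\mathbb EU_n=u$ and $\mathbb EU_n^{\otimes2}=u^{\otimes2}+\Sigma^S$. The exact field $V^\infty$ has moments $u$ and $u^{\otimes2}+\Sigma$, and its step carries $p_t$ to $p_{t+h}$. Subtract the two instances of (9) with $J=3$. At $t=t_n$ this gives
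$$
T_np_t-p_{t+h}=\frac{h^2}2\nabla^2\!\cdot\big((\Sigma^S_t-\Sigma_t)p_t\big)+O_t(h^3).
$$
Lemma 3 with $\delta=h$ and $\varepsilon=0$, followed by Lemma 4, gives, uniformly in $S$,
$$
N^2\,\mathrm{KL}^{\rm RTM}(N,S)=\frac12\int\frac{F_S^2}{p_1}+O(h),\qquad F_S=\tfrac12\mathcal R\big[\nabla^2\!\cdot((\Sigma^S-\Sigma)p)\big].\tag{12}
$$
FM is the case $S=1$, where $\Sigma^1=0$. By (10), its constant is $A_{\rm FM}$.

**Positivity of $A_{\rm FM}$.** The densities $\rho_{t,x}$ are uniformly bounded below on the unit ball, so $\Sigma_t(x)\succeq cI$. By Lemma 1, $\Sigma_t$ and its spatial derivatives are bounded. Formula (5) then gives
$$
\frac{\nabla^2\!\cdot(\Sigma_tp_t)}{p_t}(x)=\frac{x^\top\Sigma_t(x)x}{B_t^2}+O(1+|x|)\ge c'|x|^2-C .
$$
Also $Y_t=\sqrt{B_t}X_0+O(1)$. The integral in the definition of $A_{\rm FM}$ is therefore positive when $|X_0|$ is large. Hence $A_{\rm FM}>0$.

**TM.** Let $t=t_n$ and $U^\theta=V_t^\infty+\theta(V_t^S-V_t^\infty)$. Differentiating in $\theta$ against a test function gives
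$$
T_np_t-p_{t+h}=-h\int_0^1\nabla\cdot\mathbb E(\mathrm{id}+hU^\theta)_\#\big((V_t^S-V_t^\infty)p_t\big)\,d\theta .
$$
By (6), and by (9) with $J=1$ and $\delta'=1/S$, this equals
$$
\frac hS\Big(-\nabla\cdot(b_tp_t)+O_t(h+S^{-1})\Big).
$$
Apply Lemma 3 with $\delta=\varepsilon=1/S$, then Lemma 4 and (10). This completes part (a).

**Part (b).** After enlarging $N_0$, part (a) covers all $N\ge N_0$. Let $N<N_0$.

We first check that $\mathrm{KL}^{\rm FM}(N)>0$. The FM output is $\alpha_NX_0+O(1)$ with $\alpha_N<\sigma$, while $p_1$ is the law of $\sigma X_0+O(1)$. For $\alpha_N^2<v<\sigma^2$, the function $e^{|x|^2/(2v)}$ is integrable under the first law and not under the second. So the laws differ.

Now compare the TM chain with the exact chain $S=\infty$. Data processing and the chain rule bound $\mathrm{KL}^{\rm TM}(N,S)$ by $N$ times the supremum of the $S$-step FM errors for the targets $\rho_{t,x}$. These targets form a bounded set. Thus (12) gives $\mathrm{KL}^{\rm TM}(N,S)\le CN_0/S^2$ for large $S$. Only finitely many $N$ are involved, so (b) follows. ∎

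### A.4 Proofs of Proposition 1, Theorem 2 and Corollary 1: Genericity of the Bias

**Mixtures lie in $\mathcal P$.** Discard zero weights and take $\sigma=\max_i\sigma_i$. The components with variance $\sigma^2$ contribute to $e^H$ a sum $e^{H_0}$ of exponentials of affine functions. The derivatives of $H_0$ are cumulants of laws on a fixed finite set, so they are bounded. The remaining components give $H=H_0+\log(1+r)$, with $r\ge0$ a Schwartz function. Hence the mixture lies in $\mathcal P_\sigma$.

**Step 1: The output mean detects the bias.** Let $\Phi^S$ be the flow of $\bar u^S$, and set
$$
M_S=\mathbb E\big[\Phi^S_{0\to1}(X_0)-\Phi_{0\to1}(X_0)\big],\qquad M_*=\int_0^1\mathbb E\big[(\nabla\Phi_{t\to1}\,b_t)(Y_t)\big]dt .
$$
We claim that $p_1$ is biased if $M_*\ne0$ and $M_S\ne0$ for all $S\ge2$.

Integration by parts gives $M_*=-\int y\,\mathcal R[\nabla\cdot(bp)](y)\,dy$. So $M_*\ne0$ implies $A_{\rm TM}>0$, by (10).

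For fixed $S$, a TM step is an Euler step for the Lipschitz field $\bar u^S$, plus a martingale increment of variance $O(h^2)$. By Doob's inequality and Gronwall's lemma, $\widetilde X_N\to\Phi^S_{0\to1}(X_0)$ in $L^2$. If $M_S\ne0$, the limit law is not $p_1$. Lower semicontinuity of KL then proves the claim.

Differentiating $\Phi_{t\to1}\circ\Phi^S_{0\to t}$ in $t$ gives
$$
M_S=\int_0^1\mathbb E\Big[\big(\nabla\Phi_{t\to1}\,(\bar u^S_t-u_t)\big)\big(\Phi^S_{0\to t}(X_0)\big)\Big]dt .\tag{13}
$$
The same identity, without the expectation and with an arbitrary final time, shows that $\Phi^S-\Phi=O_e(1/S)$. By (6), therefore,
$$
SM_S=M_*+O(1/S).\tag{14}
$$

**Step 2: Continuity.** Suppose $H_\nu\to H$ in $\mathcal P_\sigma$. By dominated convergence, $\Gamma_\nu\to\Gamma$ pointwise. The uniform derivative bounds upgrade this to local uniform convergence of all derivatives. Gronwall's lemma passes this convergence to Euler maps and flows. Dominated convergence passes it to $\bar u^S$, $\Sigma^S$ and $p_t$.

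Consequently $M_S$ and $\int F_S^2/p_1$ are continuous on $\mathcal P_\sigma$ for fixed $S$. For the second quantity we use (10), whose integrand has a uniform exponential bound. Since (14) is uniform on bounded sets, $M_*$ is continuous too.

**Step 3: Analyticity.** Call a function of $(x,\theta)$ *strip-analytic* if, near each real parameter $\theta_0$, it extends to a bounded holomorphic function on some set
$$
\{|\mathrm{Im}\,x|<r,\ |\theta-\theta_0|<r\}.
$$
We claim that $M_S$ and $M_*$ are real analytic in $\theta$ whenever $\nabla H_\theta$ is strip-analytic.

The exponent in $\Gamma$ equals $\eta G\cdot\int_0^1\nabla H_\theta(y+a\eta G)\,da$. It is holomorphic and bounded by $C|G|$. If the imaginary parts of $y$ and $\theta$ are below a small $r'$, Cauchy's estimates put it within $Cr'|G|$ of its value at the real parts. For small $r'$, the denominator of $\Gamma$ therefore stays away from zero. Thus $\Gamma$, $\nabla_y\Gamma$ and $\partial_\eta\Gamma$ are strip-analytic, uniformly in $\eta$.

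Consider a field $v$ that is a real linear map plus a strip-analytic function, real on real arguments. On a smaller strip it satisfies $|\mathrm{Im}\,v|\le C(|\mathrm{Im}\,y|+|\mathrm{Im}\,\theta|)$. By Gronwall's lemma, its flow and Euler iterates stay in that strip if the initial imaginary parts are small enough. They are therefore holomorphic, and differ from the linear dynamics by a bounded amount.

Apply this to (7), with $Z$ real. It shows that $\bar u_t^S(x)-k_tx$ is strip-analytic, uniformly in $t$. So is $b_t$, because the integrand in (17) is holomorphic and bounded by $C(1+|Z|)$. Applying the same argument to the outer fields $u$ and $\bar u^S$ proves the claim.

**Step 4: Nonvanishing.** Fix distinct means and a common variance $\sigma^2$. After relabeling and translating, $\mu_1=0$ is a vertex of their convex hull. Choose a vector $e$ with $e\cdot\mu_i>0$ for all $i\ge2$. Give $\mu_1$ the weight $1-\epsilon$, and each other mean the weight $\epsilon/(K-1)$. Then
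$$
H_\epsilon=\log(1-\epsilon+\epsilon L),\qquad L(x)=\frac1{K-1}\sum_{i\ge2}\exp\Big(\frac{\mu_i\cdot x}{\sigma^2}-\frac{|\mu_i|^2}{2\sigma^2}\Big).
$$
For $\epsilon\in[0,\frac12]$ these targets form a bounded set. All derivatives of $H_\epsilon$ and $\Gamma$ that involve $\epsilon$ grow at most exponentially. We may therefore include $\epsilon$ among the parameters in Lemma 5. So (6) and (14) remain valid after differentiation in $\epsilon$.

At $\epsilon=0$ we have
$$
\Gamma=0,\qquad \partial_\epsilon\Gamma(y,\eta)=\mathbb E\nabla L(y+\eta G),\qquad \bar u^S=u,\qquad \nabla\Phi_{t\to1}=\tau_tI .
$$
Also $Y_t\sim\gamma_{B_t}$, and the inner iterate $W_j$ is an independent Gaussian with variance $v_j=\prod_{m<j}\hat a_m^2$. Differentiate (8) at $x=Y_t$. In the $j$th term, $\nabla L$ is averaged over a centered Gaussian. By the first identity in (2), used for both loops, its variance is $\sigma^2-\delta_{t,j}$, where
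$$
\delta_{t,j}=(1-t)^2\,\hat\ell_{s_j}^{\,2}\,(\hat B_{s_j}-v_j).
$$
For $u_t$, the corresponding variance is $\sigma^2$. Hence (13) gives
$$
e\cdot\partial_\epsilon M_S\big|_{\epsilon=0}=-\sum_{i\ge2}\frac{e\cdot\mu_i}{(K-1)\sigma^2}\int_0^1(1-t)\tau_t^3\sum_{j<S}\omega_{S,j}(\tau_t)\Big(1-\exp\frac{-\delta_{t,j}|\mu_i|^2}{2\sigma^4}\Big)dt .\tag{15}
$$
The second identity in (2) gives
$$
\hat B_{s_j}-v_j=S^{-2}\sum_{m<j}\hat\tau_{s_m}^2\prod_{m<m'<j}\hat a_{m'}^2 ,
$$
which is positive for $j\ge1$. So (15) is negative for every $S\ge2$.

Now let $S$ be large, $t\le\frac12$ and $s_j\in[\frac14,\frac12]$. By (4), both $\delta_{t,j}$ and $\omega_{S,j}(\tau_t)$ are at least $c/S$. Thus (15) is at most $-c'/S$. The differentiated form of (14) yields $e\cdot\partial_\epsilon M_*|_{\epsilon=0}<0$. Therefore none of $M_*,M_2,M_3,\dots$ vanishes identically on the open simplex of weights.

**Proof of Proposition 1.** For these mixtures, $\nabla H$ is a weighted average of the vectors $\mu_i/\sigma^2$. Its unnormalized weights are positive multiples of $\pi_ie^{\mu_i\cdot x/\sigma^2}$. For $x$ in a thin strip and $\pi$ near a positive vector, each weight has real part at least half its modulus. So $\nabla H$ is strip-analytic in $(x,\pi)$.

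By Steps 3 and 4, each of $M_*,M_2,M_3,\dots$ is a nonzero analytic function on the open simplex. The union of their zero sets is therefore null. Step 1 finishes the proof. ∎

**Proof of Theorem 2.** By Step 2, the set where $M_*,M_2,M_3,\dots$ are all nonzero is a $G_\delta$. By the preceding proof, it contains the tilt $H^1$ of some mixture.

Any $H$ is approximated in $\mathcal P_\sigma$ by $H^0=H*\gamma_v$ as $v\to0$, and $\nabla H^0$ is bounded and holomorphic on every strip. Step 3 therefore applies to the line $(1-\theta)H^0+\theta H^1$. Each of our functions is nonzero at $\theta=1$, so all of them are nonzero outside a countable set of $\theta$. Letting $\theta\to0$ outside that set proves density. ∎

**Proof of Corollary 1.** The first implication follows from Theorem 1(a). If $p_1$ is biased, Theorem 1(a) also gives the other two claims whenever $N$ and $S$ exceed a constant $S_1$. For each of the finitely many $S\in[2,S_1]$, the TM error stays away from zero as $N\to\infty$, while the FM error tends to zero. ∎

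### A.5 Proof of Theorem 3: The Reflected Sampler

**Part (a).** The derivation of (12) gives $q=p_1+hF_S+O_1(h^2)$. By (6), $F_S=O_1(1/S)$. Hence
$$
\mathrm{KL}(q\|p_1)\le\int\frac{(q-p_1)^2}{p_1}\le C\Big(\frac hS+h^2\Big)^2 .
$$
The comparison with FM follows from Theorem 1(a), since $A_{\rm FM}>0$.

**Part (b).** By translation we may take $\mu=0$. If the claim fails, there are $H_\nu\to0$ and $N_\nu,S_\nu\ge2$ for which RTM does not beat FM. Pass to a subsequence on which each of $N_\nu$ and $S_\nu$ is constant or tends to infinity. Let $S=\lim S_\nu\in\{2,3,\dots,\infty\}$.

*Case $N_\nu\to\infty$.* We use (12), which is uniform along the sequence. For $H=0$, we have $\Sigma_t^S=\alpha_S(\tau_t)^2I$ and $(\Phi_{t\to1})_\#\Delta p_t=\tau_t^2\Delta p_1$, where $\Delta$ is the Laplacian. Thus
$$
F_S=-\frac12\,\Delta p_1\int_0^1\tau_t^2\big(\tau_t^2-\alpha_S(\tau_t)^2\big)\,dt .
$$
Since $0=\alpha_1<\alpha_S(\tau_t)\le\tau_t$, we get $\int F_S^2/p_1<\int F_1^2/p_1$ at $H=0$.

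If $S$ is finite, both integrals converge along the sequence, by Step 2 of §A.4. If $S=\infty$, the first tends to zero, because $F_{S_\nu}=O_1(1/S_\nu)$. In either case RTM wins for large $\nu$, a contradiction.

*Case $N_\nu=N$.* As $H_\nu\to0$, both $\Gamma$ and $\nabla_y\Gamma$ tend to zero uniformly. The derivatives $\nabla_xW_j$ are bounded by Lemma 5. By (5) and (8), the RTM output given the noise is therefore
$$
\alpha_NX_0+\zeta_\nu+r_\nu(X_0),\qquad \zeta_\nu=h\sum_{n<N}\xi_n\alpha_{S_\nu}(\tau_{t_n})Z_n\prod_{m>n}a_m ,
$$
where $\|r_\nu\|_{C^1}\to0$ uniformly in the noise. The vector $\zeta_\nu$ is Gaussian, and its variance tends to
$$
v=h^2\sum_{n<N}\alpha_S(\tau_{t_n})^2\prod_{m>n}a_m^2 .
$$
By (2), $0<v\le\sigma^2-\alpha_N^2$.

Since $\alpha_N>0$, the change of variables formula applies for large $\nu$. It shows that the output densities converge pointwise to $\gamma_{\alpha_N^2+v}$ and are bounded by $C\gamma_{2\sigma^2}$. The target densities also converge, and $|\log p_1(y)|\le C(1+|y|^2)$. By dominated convergence,
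$$
\mathrm{KL}^{\rm RTM}\to\phi\Big(\frac{\alpha_N^2+v}{\sigma^2}\Big),\qquad \phi(r)=\frac d2(r-1-\log r).
$$
The same argument gives $\mathrm{KL}^{\rm FM}\to\phi(\alpha_N^2/\sigma^2)$. The function $\phi$ is strictly decreasing on $(0,1]$, so we again have a contradiction. ∎

### A.6 Proof of Theorem 4: Well-Separated Mixtures

Put $D_t=(1-t)D/B_t$. Conditioning on the component gives
$$
\rho_{t,x}=\sum_iw_i(t,x)\,\mathcal N(D_t\mu_i,\tau_t^2I),\qquad w_i(t,x)\propto\pi_i\exp\Big(-\frac{|x-tD\mu_i|^2}{2B_t}\Big).
$$
The FM velocity is thus $k_tx+D_tm$, with $m=\sum_iw_i\mu_i$. The inner loop of TM is FM for the mixture $\rho_{t,x}$. Unrolling it gives $V_t^S=k_tx+\alpha_S(\tau_t)Z+D_tm$, where $m$ is again a convex combination of the $\mu_i$.

Let $m_n$ be the vector $m$ used at step $n$. By the last identity in (2), both samplers satisfy
$$
\widetilde X_n=t_nD\,y_n+\zeta_n\quad(n\ge1),\qquad y_N=\sum_{n<N}\omega_{N,n}m_n .\tag{16}
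$$
Here $y_n$ is a convex combination of $m_0,\dots,m_{n-1}$ with fixed positive coefficients. The vector $\zeta_n$ is Gaussian and does not depend on $D$. We fix the noise and let $D\to\infty$.

**FM.** We have $m_0=\bar\mu$ and $\widetilde X_1=hD\bar\mu+(1-h)X_0$. Among the means nearest to $\bar\mu$, let $\mu_J$ maximize $X_0\cdot\mu_i$. It is almost surely unique. The terms of order $D^2$ and $D$ in $\log w_i$ show that $m_1\to\mu_J$.

Every point $y$ of the segment $(\bar\mu,\mu_J]$ has $\mu_J$ as its unique nearest mean. Indeed, for $i\ne J$, the function $|y-\mu_i|^2-|y-\mu_J|^2$ is affine in $y$, nonnegative at $\bar\mu$, and positive at $\mu_J$. So if $y_n$ converges to a point of this segment, then $w_J(t_n,\widetilde X_n)\to1$. By induction, $m_n\to\mu_J$ for all $n\ge1$. Therefore
$$
\widetilde X_N/D\to\mu_J+\omega_N(\bar\mu-\mu_J).
$$

**TM.** Since $\rho_{0,x}=p_1$, the FM result applies to the first inner loop, with $J$ now determined by $Z_0$. It gives
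$$
m_0\to\mu_J+\omega_S(\bar\mu-\mu_J)\in(\bar\mu,\mu_J].
$$
Suppose that $n\ge1$ and that $y_n$ converges to a point of this segment. Then $w_J\to1$, so the posterior mean in the first inner step tends to $\mu_J$. At inner step $j\ge1$, the posterior weights are proportional to
$$
w_i\exp\big(-|W_j-s_jD_{t_n}\mu_i|^2/(2\hat B_{s_j})\big).
$$
By induction on $j$, we have $W_j/(s_jD_{t_n})\to\mu_J$, so both factors favor $J$. Hence $m_n\to\mu_J$. Induction on $n$ gives
$$
\widetilde X_N/D\to\mu_J+\omega_N\omega_S(\bar\mu-\mu_J).
$$

**KL divergence.** Uniformly in $x$ and $D$,
$$
-\log p_1(x)=\min_i\frac{|x-D\mu_i|^2}{2\sigma^2}+O(1).
$$
By (16) and dominated convergence, $D^{-2}\,\mathbb E[-\log p_1(\widetilde X_N)]$ tends to $\omega_N^2\Delta^2/(2\sigma^2)$ for FM. For TM it tends to $\omega_N^2\omega_S^2\Delta^2/(2\sigma^2)$.

It remains to show that the differential entropies of the outputs are $o(D^2)$. Their second moments are $O(D^2)$, so the entropies are at most $d\log D+C$.

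For a lower bound, note that the Jacobian of an FM step is
$$
a_nI+h\,\frac{t_nD\,D_{t_n}}{B_{t_n}}\,\mathrm{Cov}_w(\mu)\succeq a_nI .
$$
Each step is therefore a diffeomorphism with determinant at least $a_n^d$. So the FM output density is at most $(2\pi\alpha_N^2)^{-d/2}$. For TM, apply this bound to the last inner loop, conditionally on $\widetilde X_{N-1}$. The TM output density is then at most $(2\pi h^2\alpha_S(\tau_{t_{N-1}})^2)^{-d/2}$. Neither bound depends on $D$, so both entropies are bounded below. ∎

## B PRELIMINARIES: EULER'S METHOD

The following is the classical expansion of the global error (Hairer et al., 1993, §II.8). We include a proof because we need bounds on the whole space.

**Lemma 5.** *Let $v(s,y;\vartheta)$ be smooth on $[0,1]\times\mathbb R^m\times\Theta$, where $\Theta$ is a compact box. Suppose that $v=O_e(1)$ in all variables, and that $\nabla_y^jv$ is bounded for each $j\ge1$. Let $\Psi_{s\to s'}$ be its flow, and let $E_j(y)$ be the $j$th Euler iterate with step $1/S$.*

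*Then, uniformly in $S$, these maps grow at most linearly, have bounded $y$-derivatives of every positive order, and are $O_e(1)$ in $(y,\vartheta)$. Moreover, $E_S=\Psi_{0\to1}+e/S+O_e(S^{-2})$ in $(y,\vartheta)$, where*
$$
e(y)=-\frac12\int_0^1\Big[\nabla\Psi_{s\to1}\,\big(\partial_sv+(\nabla v)v\big)(s,\cdot)\Big]\big(\Psi_{0\to s}(y)\big)\,ds=O_e(1).\tag{17}
$$

*Proof.* Linear growth follows from Gronwall's lemma. Each derivative in $(y,\vartheta)$ solves a linear equation, or a linear recursion, with the bounded coefficient $\nabla v$. Its forcing term is a polynomial in lower derivatives and in derivatives of $v$ along the trajectory. Induction on the order and Gronwall's lemma give the stated bounds. Time derivatives of the flow are controlled by $\partial_{s'}\Psi_{s\to s'}=v(s',\Psi_{s\to s'})$ and $\partial_s\Psi_{s\to s'}=-\nabla\Psi_{s\to s'}\,v(s,\cdot)$.

Put $c(s,s',y)=-\frac12\nabla\Psi_{s\to s'}(y)\,(\partial_sv+(\nabla v)v)(s,y)$. Taylor's formula gives
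$$
\Psi_{s+r\to s'}\big(y+rv(s,y)\big)-\Psi_{s\to s'}(y)=r^2c(s,s',y)+O_e(r^3).
$$
Telescoping along the Euler iterates yields
$$
E_j-\Psi_{0\to s_j}=S^{-2}\sum_{i<j}c(s_i,s_j,E_i)+O_e(S^{-2}).
$$
In particular, $E_j-\Psi_{0\to s_j}=O_e(1/S)$. Substitute this back into the sum with $j=S$, and replace the Riemann sum by its integral. Both changes cost $O_e(S^{-2})$, which proves the lemma. ∎

## C RELATED WORK

**Transition Matching.** Shaul et al. (2025) introduced TM and showed that it approaches FM as $N\to\infty$ when the transition kernel is exact. Theorem 2 shows that this generically fails with a fixed number $S\ge2$ of inner Euler steps. The closest work is Kim et al. (2025), from whom we take the problem, the error criterion and the Gaussian variance comparison. Singer and Lipman (2025) study head designs and stochastic samplers empirically. Our random sign is the multiplier used in the wild bootstrap (Liu, 1988).

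**Discretization of Flows.** The first-order accuracy of Euler sampling is well known. See Stéphanovitch (2026) for upper bounds, Jiao et al. (2025) for worst-case lower bounds, and Claustre et al. (2026) for Gaussian targets. Fathi et al. (2024) studied the regularity of transport to log-Lipschitz perturbations. Our propagation of local errors follows the method of Talay and Tubaro (1990) and its density version by Bally and Talay (1996). Here the total injected noise vanishes with the step size, and the expansion must be uniform in two step counts.

**Covariance Corrections.** Other ways to restore the covariance lost in a sampling step include optimized Gaussian noise (Bao et al., 2022) and a corrective drift (arXiv:2612.11580). Saied and Fleuret (2026) note that the first Euler step sees only the mean of the data. That fact is also the starting point of §A.6.
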